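# A short proof of consistency for spectral community detection in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing (2024) stated error bounds for two spectral clustering methods under the multi-layer degree-corrected stochastic block model. The main bound concerns the debiased sum of squared adjacency matrices, and its original proof rests on a spectral norm estimate that is false for dense networks. We give a short proof that covers all densities at once and uses no decoupling, leave-one-out analysis, or Davis–Kahan theorem. When the K-means step is Lloyd's iteration with an explicit greedy initialization, we obtain both bounds under the original assumptions and with the original dependence on every parameter. When that step is exact minimization of the K-means objective, we show that the main bound is false for very unbalanced communities. For this version we prove it under one further condition, which is not needed in the balanced case.

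**Keywords:** multi-layer networks, community detection, debiased spectral clustering, moment comparison, K-means

## 1. Introduction

A multi-layer network records several kinds of relations among the same nodes. When the layers share their communities, pooling them can reveal a partition that no single layer determines. The usual framework draws each layer from a stochastic block model, possibly with degree correction [2].

Paul and Chen [3] analyzed spectral clustering on the sum of the adjacency matrices. Because signals can cancel in that sum, Lei and Lin [4] proposed summing the squared matrices and deleting the diagonal. They treated balanced communities with bounded expected degrees, using decoupling for matrix-valued U-statistics. Su et al. [5] carried this technique to directed networks. Xie [6] obtained exact recovery by leave-one-out and leave-two-out arguments, assuming a stronger signal and full-rank layers. Agterberg et al. [7] studied a different estimator under degree correction.

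Qing [1] stated bounds for the degree-corrected versions of both aggregation methods, called NSoA and NDSoSA, with no upper limit on density and no balance condition. The proof for NDSoSA applies the matrix Bernstein inequality to dependent summands, and the resulting lemma is false (Remark 1). We know of no earlier valid proof in this generality. This paper makes three contributions.

- We prove both bounds of [1] for Lloyd's iteration with greedy seeding. The NDSoSA bound follows from three short lemmas: one on rounding, one on the quadratic noise, and one on the linear noise.
- We bound the quadratic noise at every density by a single moment comparison, which replaces the U-statistic theory of [4].
- For exact K-means, we prove the NDSoSA bound under an extra condition and give a counterexample showing that the condition cannot simply be dropped.

Several ideas are borrowed. The comparison with a small dense random matrix is due to Bandeira and van Handel [8]; see [9] for bounded entries. We adapt it to the off-diagonal part of a square and combine it with the method of Ahlswede and Winter [10]. Treating the linear part of an eigenvector row by row is the theme of [11]. Our rounding argument follows Lei and Rinaldo [12], and the seeding is a variant of the greedy procedure of Gao et al. [13].

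Section 2 fixes the model and Section 3 the algorithms. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $M'$ and $M(i,:)$ for the transpose and $i$-th row of $M$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Leading eigenvalues are those of largest magnitude, and $\lambda_K$ denotes the $K$-th of them. Both $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$, where $C$ depends only on the constants in the hypotheses.

## 2. The multi-layer degree-corrected stochastic block model (MLDCSBM)

The $n$ nodes form nonempty communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_k$, with labels $\ell(i)$ and membership matrix $Z\in\{0,1\}^{n\times K}$. Let $\theta\in(0,1]^n$ and $\Theta=\mathrm{diag}(\theta)$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices $A_l$ are symmetric, and the entries $A_l(i,j)$, $i\le j$, $l\in[L]$, are independent Bernoulli variables with

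$$\mathbb E A_l=\Omega_l=\Theta ZB_lZ'\Theta .$$

Put $W_l=A_l-\Omega_l$. Let $n_{\min},n_{\max},\theta_{\min},\theta_{\max}$ be the extreme values of $n_k$ and $\theta_i$.

The clustering error of an estimated partition is

$$\hat f=\min\Big\{1,\ \min_\pi\max_{k\in[K]}\frac{|\mathcal C_k\,\triangle\,\hat{\mathcal C}_{\pi(k)}|}{n_k}\Big\},$$

where $\pi$ ranges over permutations of $[K]$. The cap makes explicit the convention of [1, Section 4.3] that error rates are at most one. It has no effect on any bound below one.

We use the abbreviations

$$g=\log(n+L),\quad d=\theta_{\max}\|\theta\|_1,\quad s=\|\theta\|^2,\quad s_k=\sum_{i\in\mathcal C_k}\theta_i^2,$$

$$m=\theta_{\min}^2n_{\min},\quad \kappa=\frac{\theta_{\max}^2n_{\max}}{m},\quad \omega=\frac{\max_k s_k}{m},\quad \gamma_i=\frac{\theta_i}{\sqrt{s_{\ell(i)}}}.$$

Every row sum of $\Omega_l$ is at most $d$. The definitions also give

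$$m\le s\le d\le\min\{\kappa s,\,K\kappa m\},\qquad 1\le\omega\le\min\{\kappa,\,s/m\},\qquad \gamma_i^{-2}\le\omega n_{\min}.\tag{1}$$

Let $T=\mathrm{diag}(\sqrt{s_1},\dots,\sqrt{s_K})$ and $\Gamma=\Theta ZT^{-1}$. The columns of $\Gamma$ are orthonormal, its $i$-th row is $\gamma_ie_{\ell(i)}'$, and

$$\Omega_l=\Gamma\,TB_lT\,\Gamma',\qquad T^2\succeq mI.\tag{2}$$

## 3. Algorithms

### 3.1. Spectral clustering on the two aggregate matrices

Let $D_l$ be the diagonal matrix of row sums of $A_l$, and set

$$A_{\rm sum}=\sum_lA_l,\qquad S=\sum_l(A_l^2-D_l).$$

NSoA computes the $K$ leading eigenpairs $(\hat U,\hat\Sigma)$ of $A_{\rm sum}$. NDSoSA computes the $K$ leading eigenpairs $(\hat V,\hat\Lambda)$ of $S$. Each method scales the nonzero rows of its eigenvector matrix to unit length and applies K-means to the resulting rows $x_1,\dots,x_n$.

### 3.2. The K-means step

The cost analysis in [1] treats K-means as an iterative algorithm but specifies no initialization. Theoretical work often assumes an exact minimizer instead. We treat both readings, breaking ties arbitrarily.

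- **Seeded K-means.** Repeat $K$ times: take as a new center a row whose closed ball of radius $1/8$ contains the most unmarked rows, then mark all rows within distance $1/4$ of it. From these centers run any number of Lloyd iterations, which assign each row to a nearest center and replace each center by the mean of its cluster, if nonempty. Return the nearest-center assignment. The seeding costs $O(Kn^2)$ operations and needs no model parameter other than $K$.
- **Exact K-means.** Minimize $\sum_i\|x_i-\hat y_{\hat\ell(i)}\|^2$ over centers $\hat y_1,\dots,\hat y_K$ and labels $\hat\ell$.

The following deterministic lemma serves both spectral methods. It allows any matrix $M$, so empirical and population eigenvectors need not be aligned.

**Lemma 1.** *Let $\hat X\in\mathbb R^{n\times K}$ have orthonormal columns, and suppose $\hat X=\Gamma M+\Delta$ with $\|\Delta\|\le1/6$. Put*

$$z_i=\|\Delta(i,:)\|/\gamma_i,\qquad b=\#\{i:z_i>1/40\}.$$

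*Seeded K-means on the normalized rows of $\hat X$ has $\hat f\le20b/n_{\min}$. So does exact K-means if $\sum_iz_i^2\le n_{\min}/400$.*

## 4. Consistency results

The four assumptions below are those of [1].

### 4.1. Consistency results for NSoA

**Assumption 1.** $dL\ge g$.

**Assumption 2.** $|\lambda_K(\sum_lB_l)|\ge c_1L$ for a constant $c_1>0$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability $1-O(1/(n+L))$, either version of K-means gives $\hat f_{NSoA}=O(\varepsilon_1)$, where*

$$\varepsilon_1=\frac{K^2\theta_{\max}^3\|\theta\|_1n_{\max}\log(n+L)}{\theta_{\min}^6n_{\min}^3L}=\frac{K^2\kappa dg}{m^2L}.$$

Call the model *balanced* if $K=O(1)$, $n_{\max}=O(n_{\min})$, and $\theta_{\min}\asymp\theta_{\max}\asymp\sqrt\rho$. Then $d\asymp s\asymp m\asymp\rho n$ and $\kappa\asymp1$, which gives the following.

**Corollary 1.** *In a balanced model, Theorem 1 gives $\hat f_{NSoA}=O\big(\frac{\log(n+L)}{\rho nL}\big)$.*

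### 4.2. Consistency results for NDSoSA

We separate the signal, the linear noise, and the quadratic noise:

$$S=\tilde S+\sum_l(W_l\Omega_l+\Omega_lW_l)+E,\qquad \tilde S=\sum_l\Omega_l^2,\qquad E=\sum_l(W_l^2-D_l).$$

**Assumption 3.** $dsL\ge g$.

**Lemma 2.** *Under Assumption 3, with probability at least $1-3/(n+L)$,*

$$\|E\|\lesssim d\sqrt{Lg}+\theta_{\max}^2sL.$$

**Assumption 4.** $\lambda_K(\sum_lB_l^2)\ge c_2L$ for a constant $c_2>0$.

Put $\lambda=c_2m^2L$. By (2) and Assumption 4,

$$\tilde S=\Gamma T\Big(\sum_lB_lT^2B_l\Big)T\Gamma'\succeq\lambda\Gamma\Gamma'.$$

Thus $\tilde S$ has a compact eigendecomposition $V\Lambda V'$ with $VV'=\Gamma\Gamma'$ and $\Lambda\succeq\lambda I$. Define

$$F=V\Lambda^{1/2},\qquad R_l=\Omega_lV\Lambda^{-1/2},\qquad N=\sum_lW_lR_l.$$

Then $\sum_lR_l'R_l=I_K$ and $NF'=\sum_lW_l\Omega_l$, so

$$S=FF'+FN'+NF'+E.\tag{3}$$

The rate stated in [1, Theorem 2] is

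$$\varepsilon_2=\frac{K^2\theta_{\max}^3\|\theta\|_1\|\theta\|^2n_{\max}\log(n+L)}{\theta_{\min}^{10}n_{\min}^5L}+\frac{K^2\theta_{\max}^6\|\theta\|^4n_{\max}}{\theta_{\min}^{10}n_{\min}^5}=\frac{K^2\kappa}{m^4}\Big(\frac{dsg}{L}+\theta_{\max}^4s^2\Big).$$

In dense networks the norm of $N$ is too large to yield this rate. However, few rows of $N$ are large enough to change a label.

**Lemma 3.** *Suppose Assumption 4 holds and $\varepsilon_2\le1$. Put $u_i=\|N(i,:)\|/(\gamma_i\sqrt\lambda)$. With probability at least $1-2/(n+L)$,*

$$\|N\|_F^2\lesssim Kd+g\qquad\text{and}\qquad\#\{i:u_i>1/240\}\lesssim\varepsilon_2n_{\min}.$$

**Theorem 2.** *Under Assumptions 3 and 4, the following hold with probability $1-O(1/(n+L))$.*

*(a) With seeded K-means, $\hat f_{NDSoSA}=O(\varepsilon_2)$.*

*(b) With exact K-means, $\hat f_{NDSoSA}=O(\varepsilon_2)$ provided that*

$$\delta:=\frac{K\omega d}{m^2L}\le c_0,$$

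*where $c_0>0$ depends only on $c_2$. This condition may be replaced by $d=O(mLg)$.*

Balanced models have $d=O(m)$, so they need no extra condition.

**Corollary 2.** *In a balanced model, Theorem 2 gives, for either version of K-means,*

$$\hat f_{NDSoSA}=O\Big(\frac{\log(n+L)}{\rho^2n^2L}+\frac1{n^2}\Big).$$

**Remark 1 (Comparison to [1]).** Lemma 4 of [1] asserts that $\|S-\tilde S\|\lesssim\sqrt{dsLg}+\theta_{\max}^2sL$. Its proof treats the products $A_l(i,j)A_l(j,k)$ as independent, although they share edges.

The assertion itself fails for $K=L=1$, $\theta\equiv1$ and $B_1=1/2$. With $v=\mathbf 1/\sqrt n$ and $P=I-vv'$,

$$P(S-\tilde S)v=\tfrac n2PW_1v+PEv.$$

Here $\|PW_1v\|^2$ is the empirical variance of the degrees, which is $(1/4+o_{\mathbb P}(1))n$. Lemma 2 gives $\|E\|\lesssim n\sqrt{\log n}$. Hence $\|S-\tilde S\|\gtrsim n^{3/2}$ with probability tending to one, against the asserted $O(n\sqrt{\log n})$.

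### 4.3. Comparison between seeded and exact K-means

The K-means objective can prefer splitting a large community to isolating a small one, as Voss et al. [14] observed in an experiment. This happens even where $\varepsilon_2\to0$.

**Proposition 1.** *Let $L=1$, $K=2$, $\theta\equiv1$ and $B_1=\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix}$. Let $q=n_2$ satisfy $n^3\log n/q^5\to0$ and $q^3/n^2\to0$; for example, $q=\lfloor n^{5/8}\rfloor$. Then Assumptions 3 and 4 hold and $\varepsilon_2\to0$, but exact K-means gives $\mathbb P(\hat f_{NDSoSA}=1)\to1$.*

So Theorem 2 of [1] is false if read as a statement about the exact minimizer. In this family $\delta\asymp n^2/q^3$, and the failure occurs however slowly $\delta$ diverges. The condition $\delta\le c_0$ therefore has the right order here.

## 5. Conclusion

The bound for debiased spectral clustering follows from a spectral norm estimate for the quadratic noise and a count of large rows for the linear noise. With seeded K-means this proves the bounds of [1] under their original assumptions. With exact K-means, very unbalanced models require a further condition. We have not tried to optimize the rates, and the subsampled algorithms of [1] remain to be analyzed.

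## Appendix A. Proofs

We use Weyl's inequalities, the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and three standard results.

**(T1)** [15, Corollary 4.4.8]. Let $G$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $2$ in absolute value. Then $\mathbb P(\|G\|>C(\sqrt r+t))\le4e^{-t^2}$ for $t>0$. By integration, $\mathbb E\|G\|^{2p}\le(C'(r+p))^p$ for $p\ge1$.

**(T2)** Talagrand's inequality [16, Theorem 6.10]. If $\phi$ is a convex, $a$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(\phi>\mathbb E\phi+at)\le e^{-t^2/2}$ for $t>0$.

**(T3)** Matrix Bernstein [17, Theorem 1.4], needed only for Theorem 1. If the $X_j$ are independent, centered, symmetric $n\times n$ matrices with $\|X_j\|\le1$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$, then $\mathbb P(\|\sum_jX_j\|\ge t)\le2n\exp\big(-t^2/(2\sigma^2+2t/3)\big)$ for $t>0$.

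Since $ds\ge m^2$ and $Lg\ge\log2$, we also have

$$\frac{K^2\kappa ds}{\lambda^2}+\frac{\kappa g}{\lambda}\lesssim\varepsilon_2.\tag{4}$$

### A.1. Proof of Lemma 1

As $\Gamma M=\hat X-\Delta$, the singular values of $M$, and hence its row norms, lie in $[5/6,7/6]$. Its normalized rows $y_1,\dots,y_K$ are therefore at mutual distance at least $5\sqrt2/7>1$. The inequality $\big\|\frac v{\|v\|}-\frac w{\|w\|}\big\|\le\frac{2\|v-w\|}{\|w\|}$ gives

$$\|x_i-y_{\ell(i)}\|\le\tfrac{12}5z_i,$$

which also holds for a zero row.

Call row $i$ *good* if $z_i\le1/40$. A good row is within $1/16$ of $y_{\ell(i)}$. Call a set of centers *accurate* if, after relabeling, $\|\hat y_k-y_k\|<1/4$ for all $k$. Accurate centers classify every good row correctly, so they give $\hat f\le b/n_{\min}$. We may assume $b\le n_{\min}/20$, and it remains to prove accuracy.

*Seeded K-means.* Suppose inductively that the marked good rows are exactly those of the communities that already have a center. Around a good row of any other community, the ball of radius $1/8$ contains at least $n_{\min}-b>b$ unmarked rows. The chosen ball therefore contains an unmarked good row, say from $\mathcal C_k$. Its center is within $3/16$ of $y_k$, so it marks all good rows of $\mathcal C_k$ and no other good rows. Thus the $K$ seeds are accurate.

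A Lloyd iteration preserves accuracy, because the new $k$-th mean is within $\frac1{16}+\frac{2b}{n_{\min}-b}<\frac14$ of $y_k$.

*Exact K-means.* Optimality and the triangle inequality give

$$\sum_i\|\hat y_{\hat\ell(i)}-y_{\ell(i)}\|^2\le4\sum_i\|x_i-y_{\ell(i)}\|^2<\frac{n_{\min}}{16}.$$

Hence each $y_k$ has a center at distance less than $1/4$. These $K$ centers are distinct, so they are accurate. ∎

### A.2. Proof of Lemma 2

Let $X_l$ be the off-diagonal part of $W_l^2$. These matrices are independent and centered, and their sum is the off-diagonal part of $E$. Put $d_0=\min\{1,d\}$, so that $\Omega_l(i,j)\le d_0$ and $d\le d_0\lceil d\rceil$.

*Moments of one layer.* Let $p\ge2$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\|\mathbb EX_l^p\|\le\max_{i_0}\sum_{i_1,\dots,i_{2p}}\Big|\mathbb E\prod_{j=1}^{2p}W_l(i_{j-1},i_j)\Big|,$$

where the sum is over walks with $i_{2j}\ne i_{2j-2}$ for all $j\in[p]$. Edges are unordered, and loops count as edges. A walk contributes only if it uses each of its edges at least twice. It then contributes at most the product of $\Omega_l$ over its distinct edges.

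Group these walks by *shape*, obtained by relabeling the vertices in order of first appearance. If a shape has $\nu$ vertices and $\mu$ distinct edges, then $\nu-1\le\mu\le p$. Also $\mu\ge2$, because $i_2\ne i_0$.

The $\nu-1$ edges that first reach new vertices form a tree rooted at $i_0$. Bound the factor of every other edge by $d_0$, and sum over the tree's vertices from the leaves inward. The shape contributes at most

$$d^{\nu-1}d_0^{\mu-\nu+1}\le d_0^{\mu}\lceil d\rceil^{\nu-1}\le d_0^2\lceil d\rceil^{\nu-1}.$$

To sum over shapes, take $G$ as in (T1) with $r=\lceil d\rceil+p$ and entries equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. These entries are centered, and all their higher moments are at least $1$. So every walk contributes a nonnegative amount to $\mathbb E\,\mathbf 1'G^{2p}\mathbf 1$. Each of our shapes is realized in $[r]$ by $r(r-1)\cdots(r-\nu+1)\ge r\lceil d\rceil^{\nu-1}$ walks, each contributing at least $1$. Therefore

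$$\sum_{\text{shapes}}\lceil d\rceil^{\nu-1}\le\frac1r\,\mathbb E\,\mathbf 1'G^{2p}\mathbf 1\le\mathbb E\|G\|^{2p}\le(C(d+p))^p.$$

Since $(d+p)^p\le2^p(d^p+e^pp!)$, there is an absolute constant $C_0$ with

$$\|\mathbb EX_l^p\|\le(C_0d)^p+d^2C_0^p\,p!.$$

*Summing the layers.* For $|t|\le1/(2C_0)$ and $x=C_0d|t|$, the exponential series gives

$$\|\mathbb Ee^{tX_l}\|\le e^x-x+2x^2\le e^{3x^2}.$$

Applying Golden–Thompson one layer at a time, we get $\mathbb E\operatorname{tr}e^{t\sum_lX_l}\le ne^{3Lx^2}$.

Assumption 3 implies $d^2L\ge g$, so we may take $t=\pm\sqrt{g/L}/(2C_0d)$. Then $3Lx^2\le g$, and Markov's inequality gives

$$\Big\|\sum_lX_l\Big\|\le\frac{3g}{|t|}=6C_0d\sqrt{Lg}$$

except with probability $2ne^{-2g}\le2/(n+L)$.

*The diagonal.* Because $A_l(i,j)^2=A_l(i,j)$, we have $E(i,i)=a_i-2Y_i$, where

$$a_i=\sum_{l,j}\Omega_l(i,j)^2\le\theta_{\max}^2sL,\qquad Y_i=\sum_{l,j}\Omega_l(i,j)A_l(i,j)\ge0.$$

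Independence and the bound $e^y-1\le2y$ on $[0,1]$ give $\mathbb Ee^{Y_i}\le e^{2a_i}$. So $Y_i\le2a_i+2g$ for all $i$, except with probability $1/(n+L)$. Since $g\le d\sqrt{Lg}$, the lemma follows. ∎

### A.3. Proof of Lemma 3

Row $i$ of $N$ is the sum of the independent centered vectors $\zeta_{lj}=W_l(i,j)R_l(j,:)$. Since $\sum_l\|R_l\|_F^2=K$,

$$\mathbb E\|N(i,:)\|^2=\sum_{l,j}\mathbb E\|\zeta_{lj}\|^2\le K\theta_i\theta_{\max}.$$

In particular, $\mathbb E\|N\|_F^2\le Kd$. By (4) and $\varepsilon_2\le1$,

$$\|\zeta_{lj}\|^2\le\frac{\|\Omega_l(j,:)\|^2}{\lambda}\le\frac{\theta_{\max}^2s}{\lambda}\le\theta_i\theta_{\max}\frac{\sqrt\kappa\,s}{\lambda}\lesssim\theta_i\theta_{\max}.$$

Expanding the fourth power yields

$$\mathbb E\|N(i,:)\|^4\le3\Big(\sum_{l,j}\mathbb E\|\zeta_{lj}\|^2\Big)^2+\sum_{l,j}\mathbb E\|\zeta_{lj}\|^4\lesssim(K\theta_i\theta_{\max})^2.$$

Using (4) again,

$$\sum_i\mathbb Eu_i^4\lesssim\frac{K^2\theta_{\max}^2}{\theta_{\min}^2\lambda^2}\sum_kn_ks_k^2\le\frac{K^2\kappa s^2}{\lambda^2}\,n_{\min}\lesssim\varepsilon_2n_{\min}.\tag{5}$$

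Because $\sum_lR_l'R_l=I$, the matrix $N$ is an affine function of the independent edge variables that is $\sqrt2$-Lipschitz in Frobenius norm. Applying (T2) to $\|N\|_F$ with $t=\sqrt{2g}$ proves the first claim.

For the second, put $\tau=1/480$ and $\phi=\big(\sum_i(u_i-\tau)_+^2\big)^{1/2}$. This function is convex, being the Euclidean norm of a vector of nonnegative convex functions. By (1) it is $\sqrt{2\omega n_{\min}/\lambda}$-Lipschitz. Since $(u-\tau)_+\le u^2/\tau$, (5) gives $(\mathbb E\phi)^2\lesssim\varepsilon_2n_{\min}$. By (T2) and (4), except with probability $1/(n+L)$,

$$\tau^2\,\#\{i:u_i>2\tau\}\le\phi^2\lesssim\varepsilon_2n_{\min}+\frac{\omega g}{\lambda}n_{\min}\lesssim\varepsilon_2n_{\min}.\qquad∎$$

### A.4. Proof of Theorem 1

Since $\hat f\le1$, we may assume that $\varepsilon_1$ is below a small constant. Write $W=\sum_lW_l$ as a sum of independent symmetric matrices, one for each layer and pair $i\le j$. By (T3) with $\sigma^2=dL$ and Assumption 1, $\|W\|\lesssim\sqrt{dLg}$ with the required probability.

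By (2), $|\lambda_K(\sum_l\Omega_l)|\ge c_1mL$. As $\varepsilon_1$ is small, Weyl's inequality gives $\|\hat\Sigma^{-1}\|\le2/(c_1mL)$. The identity $\hat U=A_{\rm sum}\hat U\hat\Sigma^{-1}$ has the form $\hat U=\Gamma M+\Delta$ with $\Delta=W\hat U\hat\Sigma^{-1}$. By (1),

$$\|\Delta\|^2\lesssim\frac{dg}{m^2L}\le\varepsilon_1,\qquad \frac b{1600}\le\sum_iz_i^2\le K\omega n_{\min}\|\Delta\|^2\lesssim\varepsilon_1n_{\min}.$$

Lemma 1 now applies to both versions of K-means. ∎

### A.5. Proof of Theorem 2

We may assume that $\varepsilon_2$ is below a small constant. Work on the events of Lemmas 2 and 3. From (1) we have $\omega d\le K\kappa s$, $\omega\le\kappa$ and $d\le\kappa s$. Together with (4), these give

$$\frac{K\omega\|E\|^2}{\lambda^2}\lesssim\varepsilon_2,\qquad\frac{\|N\|^2}{\lambda}\lesssim\frac{Kd+g}{\lambda}\lesssim\sqrt{\varepsilon_2}.\tag{6}$$

In particular, $\eta:=2\|N\|^2+\|E\|\le\lambda/6$.

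Since $\pm(FN'+NF')\preceq\frac12FF'+2NN'$, (3) implies

$$\tfrac12FF'-\eta I\preceq S\preceq\tfrac32FF'+\eta I.$$

So $S$ has $K$ eigenvalues that are at least $\lambda/3$, and the others lie in $[-\lambda/6,\lambda/6]$. Hence $\hat\Lambda\succeq(\lambda/3)I$ and

$$\hat V'FF'\hat V\preceq2\hat\Lambda+2\eta I\preceq3\hat\Lambda.$$

The matrix $H=F'\hat V\hat\Lambda^{-1}$ thus satisfies $H'H\preceq3\hat\Lambda^{-1}$, so $\|H\|\le3/\sqrt\lambda$.

Substitute (3) into $\hat V=S\hat V\hat\Lambda^{-1}$. The two terms beginning with $F$ have their columns in the range of $\Gamma$, so

$$\hat V=\Gamma M+\Delta,\qquad\Delta=NH+E\hat V\hat\Lambda^{-1}.\tag{7}$$

By (6), $\|\Delta\|\le1/6$. Moreover $z_i\le3u_i+r_i$, where $r_i=\|(E\hat V\hat\Lambda^{-1})(i,:)\|/\gamma_i$ satisfies

$$\sum_ir_i^2\le\frac{9K\omega\|E\|^2}{\lambda^2}\,n_{\min}\lesssim\varepsilon_2n_{\min}.$$

If $z_i>1/40$, then $u_i>1/240$ or $r_i>1/80$. Lemma 3 and the last display give $b\lesssim\varepsilon_2n_{\min}$, and Lemma 1 proves (a).

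For (b), (1) and (4) give

$$\sum_iz_i^2\lesssim\frac{\omega(Kd+g)}{\lambda}\,n_{\min}+\varepsilon_2n_{\min}\lesssim(\delta+\varepsilon_2)\,n_{\min}.$$

So Lemma 1 applies to exact K-means when $\delta\le c_0$. Finally, $\omega^2\le\kappa s/m$ implies $\delta^2\le\varepsilon_2\,d/(mLg)$. If $d=O(mLg)$, then $\delta\le c_0$ follows from the smallness of $\varepsilon_2$. ∎

### A.6. Proof of Proposition 1

Here $d=s=n$ and $m=q$, and $B_1$ is invertible. So the assumptions hold and $\varepsilon_2\asymp n^3\log n/q^5\to0$. Note also that $ng=o(q^2)$. We drop the layer index. The matrix $W$ vanishes within each community.

For $i\in\mathcal C_1$, the variables $\xi_i=\sum_{j\in\mathcal C_2}W(i,j)$ are independent centered $\mathrm{Binomial}(q,1/2)$ variables. The following hold with probability tending to one:

- the estimates of A.5, and $\|E\|\lesssim n\sqrt g$;
- $\sum_i\xi_i^2\le nqg$, by Markov's inequality;
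- each of $\xi_i\ge\sqrt q/2$ and $\xi_i\le-\sqrt q/2$ holds for at least $n/7$ indices, by the central limit theorem and Chebyshev's inequality.

Let $\bar x$ be the mean of the rows $x_i$, and choose a unit vector $h\in\mathbb R^2$ with $\bar xh=0$. We show that the rows are spread out in direction $h$.

Put $v=\hat V\hat\Lambda^{-1}h$, so that $\|v\|\lesssim q^{-2}$ and

$$\hat Vh=Sv=\Omega Av+W\Omega v+Ev.$$

Let $\alpha_k$ be the constant value of $\Omega Av$ on $\mathcal C_k$, and $\beta$ that of $\Omega v$ on $\mathcal C_2$. Then

$$(\hat Vh)_i=\alpha_1+\beta\xi_i+(Ev)_i\qquad(i\in\mathcal C_1).\tag{8}$$

We claim that $|\alpha_1|+|\beta|\sqrt q/2\ge1/q$. By (7), $\Omega Av=\hat Vh-\Delta h$, so $n\alpha_1^2+q\alpha_2^2\ge25/36$. The form of $B_1$ and the Cauchy–Schwarz inequality give

$$2\alpha_1-4\alpha_2=\sum_{j\in\mathcal C_2}(Av)_j=q\beta+\sum_{i\in\mathcal C_1}\xi_iv_i=q\beta+o(q^{-1/2}).$$

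If $|\alpha_1|<1/q$, then for large $n$ we get $|\alpha_2|\ge0.8\,q^{-1/2}$, and hence $|\beta|\ge2q^{-3/2}$. This proves the claim.

It follows that $|\alpha_1+\beta\xi_i|\ge1/q$ for at least $n/7$ indices. Only $O(n^2g/q^2)=o(n)$ indices have $|(Ev)_i|>1/(2q)$. At most $n/18$ have $\|\hat V(i,:)\|>6/\sqrt n$, because $\|\hat V\|_F^2=2$. By (8), at least $n/12$ indices therefore have $|x_ih|\ge\sqrt n/(12q)$. Thus

$$a:=\frac1n\sum_i|x_ih|\ge\frac{\sqrt n}{144\,q}.$$

Let $J=\sum_i\|x_i-\bar x\|^2$ be the optimal cost with one center. Assigning the rows to the two centers $\bar x\pm ah'$ by the sign of $x_ih$ costs $J-na^2$.

Suppose an exact minimizer had $\hat f<1$. Its cluster matched to $\mathcal C_2$ would have fewer than $2q$ rows. The other center is a mean of rows and so lies in the unit ball. Moving these rows to it costs at most $8q$, so the optimal cost with two centers would be at least $J-8q$. This is impossible for large $n$, since $na^2/q\gtrsim n^2/q^3\to\infty$. ∎

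## References

[1] H. Qing, Community detection by spectral methods in multi-layer networks, arXiv:2403.12540 (2024).

[2] B. Karrer, M. E. J. Newman, Stochastic blockmodels and community structure in networks, Phys. Rev. E 83 (2011).

[3] S. Paul, Y. Chen, Spectral and matrix factorization methods for consistent community detection in multi-layer networks, Ann. Statist. 48 (2020).

[4] J. Lei, K. Z. Lin, Bias-adjusted spectral clustering in multi-layer stochastic block models, J. Amer. Statist. Assoc. 118 (2023).

[5] W. Su, X. Guo, X. Chang, Y. Yang, Spectral co-clustering in multi-layer directed networks, arXiv:2307.10572.

[6] F. Xie, Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference, arXiv:2406.07849.

[7] J. Agterberg, Z. Lubberts, J. Arroyo, Joint spectral clustering in multilayer degree-corrected stochastic blockmodels, arXiv:2212.05053.

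[8] A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016).

[9] R. Latała, R. van Handel, P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018).

[10] R. Ahlswede, A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002).

[11] E. Abbe, J. Fan, K. Wang, Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. 48 (2020).

[12] J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015).

[13] C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou, Achieving optimal misclassification proportion in stochastic block models, J. Mach. Learn. Res. 18 (2017).

[14] J. Voss, M. Belkin, L. Rademacher, The hidden convexity of spectral clustering, arXiv:1403.0667.

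[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
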